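# A (1+1/k)-Approximation for the Smallest k-Edge-Connected Spanning Subgraph When k Is Even

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a k-edge-connected spanning subgraph with the fewest edges in an undirected multigraph on n vertices. We give a deterministic polynomial-time algorithm, with k part of the input, that has the following guarantees.

1. For even k, the output exceeds the optimum of the cut relaxation by at most (n−1)/2 edges. The approximation ratio is therefore at most 1+1/k. The best published ratio for multigraphs and even k ≥ 4 is about 1+1.89/k.
2. For odd k, a simpler form of the algorithm has ratio at most 1+3/(2k).
3. The ratio is thus at most 1.3 for every k ≥ 4. Together with published algorithms for k = 2 and k = 3, this gives ratio 4/3 for all k. Khuller and Raghavachari obtained 1.85 for all k, and later work had lowered this to about 1.47.

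## 1 Introduction

A network is k-edge-connected if it stays connected after any k−1 of its edges fail. Given such a network, we want to keep as few edges as possible without losing this property. The problem is NP-hard for k ≥ 2. Parallel edges are allowed in the input, and each edge can be selected at most once.

Every solution has at least kn/2 edges, and a union of k suitably chosen forests is a solution, so ratio 2 is easy. Khuller and Raghavachari [15] were the first to obtain a constant below 2 that holds for all k, namely 1.85. We improve both the best such constant and, for multigraphs, the best bound as a function of k.

### 1.1 Our results

**Earlier bounds.** Fernandes [4] sharpened the analysis of [15] to 1.75, and Gabow [5] reached 1.61 for multigraphs. Gabow, Goemans, Tardos and Williamson [7] obtained 1+2/k by rounding a linear program. They also proved that ratio 1+c/k is NP-hard to achieve on multigraphs, for an absolute constant c > 0. Gabow and Gallagher [6] lowered the ratio to 1+21/(11k), and to about 1+1.89/k for even k. To our knowledge these are the best published ratios for multigraphs when k ≥ 4. Kumar and Swamy [17] recently obtained 1+4/(3k), but their output is only guaranteed to be (k−1)-edge-connected.

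For simple graphs, Cheriyan and Thurimella [2] obtained 1+2/(k+1), and Gabow and Gallagher [6] obtained 1+1/(2k)+O(1/k²). For k = 2, ratio 4/3 is due to Sebő and Vygen [18] and to Hunkenschröder, Vempala and Vetta [11]; see [12] for later improvements. For k = 3, Gubbala and Raghavachari [9] obtained 4/3. These algorithms for k = 2 and k = 3 apply to multigraphs.

The constant valid for all k was therefore determined by k = 4. It was about 1.47 for multigraphs and 7/5 for simple graphs.

**New bounds.** Let LP denote the optimum of the cut relaxation. Our main result, Theorem 3.10, gives a k-edge-connected spanning subgraph with at most LP+(n−1)/2 edges when k is even. For odd k it gives at most LP+3n/4 edges. The resulting ratios, 1+1/k and 1+3/(2k), improve the multigraph bounds above for every k ≥ 4. They also improve the simple-graph bounds for k = 4, 5, 6. They do not improve the known ratios for k = 2, 3, or the ratio of [6] for simple graphs with large k.

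**Method.** We replace each edge by two opposite arcs and require k arc-disjoint paths from a root to every vertex. This reduction is due to Khuller and Vishkin [16], and a vertex version appears in [15]. The directed relaxation is integral, but an edge must be bought even if only one of its arcs is used.

Suppose the two arcs of an edge of value θ could be rounded independently. The edge would then cost 2θ−θ² ≤ θ+1/4 in expectation. We imitate independence by pipage rounding, a technique of Ageev and Sviridenko [1], along cycles that never change both arcs of one edge. When no such cycle exists, a theorem of Yeo [19] locates an obstruction that can be removed at cost 1/4. We show that this happens fewer than n times, which gives the loss 3n/4. For even k, three further arguments lower the loss to (n−1)/2: a grouping of edges into stars, a parity argument, and an exchange inside three-vertex sets.

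The use of laminar families to count fractional edges is standard [3, 13, 7]. The parity of k is also exploited in [7, 6, 17].

## 2 Preliminaries

Let G be a loopless k-edge-connected multigraph on a set V of n ≥ 2 vertices. Let E be the set of adjacent *pairs* of vertices, and let μₑ be the number of edges joining the pair e. Write δ(S) for the set of pairs with exactly one end in S. The cut relaxation is

$$\mathrm{LP}=\min\{x(E):\ x(\delta(S))\ge k\ \text{ for }\emptyset\ne S\subsetneq V,\quad 0\le x\le\mu\}.$$

Its integral points describe the k-edge-connected spanning subgraphs of G. The singleton constraints give kn/2 ≤ LP ≤ OPT.

Fix a root r. A *shore* is a nonempty subset of V−r. Two sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two of its members overlap.

For a laminar family 𝓛 of shores, the sets of 𝓛∪{V} form a tree under inclusion. The words *child* and *sibling* refer to this tree. If S is in the tree and |S| ≥ 2, its *parts* are its children together with the singletons {v} for those v ∈ S that lie in no child. A set of size at least two that overlaps no member of 𝓛 is a union of parts of the smallest tree set containing it.

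For a function z on arcs, let z(A,B) be its total on the arcs from A to B, and put z⁻(S) = z(V−S,S). We call z *feasible* if z ≥ 0 and z⁻(S) ≥ k for every shore S. A shore is *tight* if equality holds. Counting arcs gives

$$z^-(A)+z^-(B)=z^-(A\cap B)+z^-(A\cup B)+z(A-B,B-A)+z(B-A,A-B).\tag{1}$$

The next two lemmas are standard consequences.

**Lemma 2.1** *Let z be feasible, and let 𝓛 be a maximal laminar family of tight shores. Let d be a function on arcs that is zero wherever z is zero. If d⁻(S) = 0 for all S ∈ 𝓛, then d⁻(A) = 0 for every tight shore A.*

*Proof:* Take a counterexample A that overlaps the fewest members of 𝓛. By maximality it overlaps some B ∈ 𝓛. By (1), the shores A∩B and A∪B are tight, and z vanishes on the arcs between A−B and B−A. So does d.

By laminarity, any member of 𝓛 that overlaps A∩B or A∪B also overlaps A. The set B overlaps neither. Hence neither is a counterexample, and (1) applied to d gives d⁻(A) = 0. ∎

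**Lemma 2.2** *Let z ≥ 0, and let B be a shore with z⁻(B) = k. If z⁻(A) ≥ k for every shore A that does not overlap B, then z is feasible.*

*Proof:* If A overlaps B, then (1) gives z⁻(A) ≥ z⁻(A∩B)+z⁻(A∪B)−k ≥ k. ∎

A cycle in an edge-coloured graph is *properly coloured* if consecutive edges always differ in colour. We use the following theorem, whose two-colour case is due to Grossman and Häggkvist [8].

**Theorem 2.3 (Yeo [19])** *A nonempty edge-coloured simple graph D with no properly coloured cycle has a node T such that each component of D−T is joined to T by edges of at most one colour.*

## 3 Unweighted Edge Connectivity

### 3.1 The algorithm

Compute an optimal vertex x of the cut relaxation. Call a pair e a *link* if xₑ is not an integer, and let F be the set of links. The algorithm rounds each link up or down and leaves the other pairs unchanged.

Giving capacity xₑ to both arcs of every pair e yields a feasible function. Let 𝓛₀ be a maximal laminar family of its tight shores. Two kinds of sets will be special, whether or not they belong to 𝓛₀:

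- A *join* is a set B∪{v}, where B and {v} are siblings in 𝓛₀.
- A *triple* is a set of three vertices whose three singletons belong to 𝓛₀.

**Bundles.** Suppose that k is even, that {v} and B are siblings in 𝓛₀, and that at least two links run between v and B. The set of all these links is a *star*. Its arcs from v to B are *forward*, and its arcs from B to v are *backward*. Here |B| ≥ 2. Distinct stars are disjoint, since at most one pair of siblings contains the two ends of a link. When k is odd there are no stars.

A *bundle* is either a star or a single link that lies in no star. For a bundle β, write

$$\sum_{e\in\beta}(x_e-\lfloor x_e\rfloor)=j_\beta+\theta_\beta,\qquad j_\beta\in\mathbb Z,\quad 0\le\theta_\beta<1.$$

Note that j_β+1 ≤ |β|.

**Variables.** We maintain a capacity function z. Each arc of a link e has a *value* in [0,1], and its capacity is ⌊xₑ⌋ plus its value. The arcs of every other pair e keep capacity xₑ. Each bundle has two numbers p_β, q_β ∈ [0,1], both initially θ_β.

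- For a single link, p_β and q_β are the values of its two arcs.
- For a star, the forward arc of each link e starts with value xₑ−⌊xₑ⌋. The number p_β is always the sum of the forward values minus j_β. Among the backward arcs, j_β have the fixed value 1, one designated arc has value q_β, and the rest have the fixed value 0.

The *variables* are the numbers p_β and q_β and the values of the forward arcs. In every bundle the values sum to j_β+p_β in one direction and to j_β+q_β in the other.

We also maintain a laminar family 𝓛 of tight shores, starting from 𝓛₀. Initially, and after every step, we extend 𝓛 to a maximal such family. No set is ever removed from it.

**The potential.** The algorithm may *pay* for a bundle whose numbers p_β and q_β are fractional and sum to 1. That bundle is then *paid*, and keeps the sum 1, until the two numbers become integral. A bundle is *live* if p_β and q_β are both fractional and it is not paid. Define

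$$\Phi=\sum_{e\in E}\lfloor x_e\rfloor+\sum_\beta(j_\beta+\varphi_\beta),\qquad
\varphi_\beta=\begin{cases}1&\text{if }\beta\text{ is paid},\\ p_\beta+q_\beta-p_\beta q_\beta&\text{otherwise.}\end{cases}$$

The two cases agree at the moment when a paid bundle becomes integral.

**The auxiliary graph.** Let h(v) be the smallest set of 𝓛∪{V} containing v. Let g(β) be the smallest one containing both ends of a link of β. For a star, the choice of link does not matter, because B ∈ 𝓛 and v ∉ B.

The graph D has a node for every set of 𝓛∪{V} and one more node, a *hub*, for every star. Each fractional variable gives a directed edge that carries its value:

| Variable | Edge of D |
|---|---|
| arc u→v of a single link β, or designated backward arc u→v of a star β | from h(v) to g(β) |
| forward arc v→u of a star β | from h(u) to the hub of β |
| p_β for a star β | from the hub of β to g(β) |

The edges for p_β and q_β both end at g(β). If β is live, we call them *twins*. If β is paid, we replace them by one edge, the *shortcut* of β. It goes from the tail of the p_β edge to the tail of the q_β edge and carries p_β.

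Cycles and components of D are understood without regard to direction. A *good cycle* is a simple cycle that does not contain both twins of any bundle. Loops and two parallel edges count as cycles.

**The main loop.** While D has an edge, perform the first applicable step.

1. *Push.* If D has a good cycle, send flow around it in a direction that does not increase Φ. Send the largest amount that keeps z feasible and all variables in [0,1].
2. *Exchange.* Otherwise take the node T given by Lemma 3.4, and a live bundle β with g(β) = T. If k is even and T is a triple, exchange two arc values as described in Lemma 3.7.
3. *Payment.* In the remaining case, pay for β.

**The output.** When all variables are integral, select j_β+max(p_β,q_β) links from each bundle β. In a star, include all links whose forward value is 1. Round x up on the selected links and down on the others, and return the resulting vector y.

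### 3.2 Proof of correctness

We show by induction on the steps that z stays feasible and that the members of 𝓛 stay tight. The first lemma establishes this for the initial values.

**Lemma 3.1** *Suppose z is feasible and every member of 𝓛₀ is tight. Both properties survive any redistribution of the backward values of a star that keeps them in [0,1] and preserves their sum.*

*Proof:* Let the star run between v and B. A shore that does not overlap B is entered by all of the backward arcs or by none, so its entering capacity is unchanged. This covers every member of 𝓛₀, including B. Now apply Lemma 2.2. ∎

**Lemma 3.2** *The net outflow at every node of D is an integer. Adding a circulation on D preserves the equations defining the numbers p_β of stars, and preserves z⁻(S) for all S ∈ 𝓛.*

*Proof:* First include edges for the integral variables too, and make no shortcuts. The equation defining p_β says that the hub of β has net outflow −j_β.

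For S ∈ 𝓛, let N(S) consist of the set nodes contained in S and the hubs of the stars with B ⊆ S. No edge enters N(S). An edge in the first row of the table leaves N(S) exactly when its arc enters S. For the forward arcs of a star between v and B there are two cases.

- If B ⊄ S, then S is contained in B or disjoint from it. A forward arc enters S exactly when its edge leaves N(S). The p_β edge does not meet N(S).
- If B ⊆ S, the edges of the forward arcs lie inside N(S). The forward arcs, of total value j_β+p_β, enter S exactly when v ∉ S. This is exactly when the p_β edge leaves N(S).

Thus the net outflow of N(S) differs from z⁻(S) = k by a fixed integer. The set N(S) is the disjoint union of the node S, the sets N(C) for its children C, and some hubs. So the node S has integral net outflow. The same holds for V, because all net outflows sum to zero. A circulation changes no net outflow, which proves the second assertion for this graph.

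Deleting the integral edges changes net outflows by integers. So does making a shortcut, because p_β+q_β = 1. Finally, a flow λ on a shortcut corresponds to λ on the p_β edge and −λ on the q_β edge. Hence circulations on D are circulations on the larger graph. ∎

**Lemma 3.3** *A push can be performed on any good cycle. It keeps the members of 𝓛 tight, and it either makes a variable integral or causes 𝓛 to grow.*

*Proof:* For each unpaid bundle, at most one of p_β and q_β changes. So Φ is an affine function of the amount sent, and one of the two directions does not increase it. Tightness is preserved by Lemma 3.2.

Let d be the change of z per unit sent. If no variable becomes integral, the push ends at a tight shore A with d⁻(A) < 0. The capacities on the support of d are still positive. By Lemma 2.1, 𝓛 is then no longer maximal. ∎

**Lemma 3.4** *Suppose D has an edge but no good cycle. Then it has a non-isolated node T with the following property. Each component of D−T adjacent to T is joined to T by exactly two edges. These are the twins of a live bundle β with g(β) = T and p_β+q_β = 1.*

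*Proof:* There are no loops, since a loop is a good cycle. Twins have different tails. This is clear for a star. For a single link uv, the equality h(u) = h(v) would make both twins loops. Any two parallel edges would therefore form a good cycle, so D is simple.

Give each pair of twins a colour of its own, and give every other edge a colour of its own. As twins share a node, the properly coloured cycles are exactly the good cycles. Apply Theorem 2.3 to a component of D that has an edge, and let T be the resulting node.

Let K be a component of D−T adjacent to T. Its net outflow is an integer, so it cannot be attached by a single fractional edge. It is therefore attached by two twins, whose only common end is g(β). Hence T = g(β). The net outflow of K is p_β+q_β, an integer strictly between 0 and 2. ∎

We need to compare D at different times. The *representative* of a set node at an earlier time is the smallest set of the earlier family 𝓛∪{V} that contains it. A hub represents itself. In particular, the current h(v) and g(β) are represented by the earlier h(v) and g(β).

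A push can only delete edges. Extending 𝓛 splits nodes. A payment replaces a two-edge path by one edge. An exchange only relabels an edge, as Lemma 3.7 shows; by induction we may assume this for all exchanges made so far. Consequently:

**(M)** *If two nodes are connected in D, then their representatives were connected at every earlier time.*

**Lemma 3.5** *The shortcut of a bundle β is not in the component of g(β). If the shortcuts of two bundles β and γ lie in the same component, then g(β) ≠ g(γ).*

*Proof:* Just after the payment for β, the component of D−g(β) that its twins attached has become a component of D. It contains the shortcut and does not contain g(β). By (M), the two stay separated.

Suppose the second assertion fails, and that γ was paid for after β. Consider the moment just before the payment for γ. The nodes g(β) and g(γ) were equal then as well. By (M), the shortcut of β was connected to the tails of the twins of γ, and hence to g(γ) = g(β). This contradicts the first assertion. ∎

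The next two lemmas depend on the parity of k.

**Lemma 3.6** *Let k be even. Let the set node S be the disjoint union of A, B ∈ 𝓛, and suppose the links between A and B, if there are any, form one bundle β. Then p_β = q_β ∈ {0,1} if β exists, and S is isolated in D. In particular, every join that is a node of D is isolated.*

*Proof:* Since r ∉ S, we have S ∈ 𝓛. Therefore

$$z(A,B)+z(B,A)=z^-(A)+z^-(B)-z^-(S)=k.$$

If β exists, the left side is an even integer plus p_β+q_β. Hence p_β+q_β is 0 or 2.

The children of S are A and B. So S is not h(v) for any vertex v, and it is not g(γ) for any other bundle γ. No edge of D meets it. ∎

**Lemma 3.7** *Let k be even, let the node T of Lemma 3.4 be a triple, and let β be a live bundle with g(β) = T. We can write T = {u,v,w} so that β is the single link uw, and vw is a single link whose two values are 0 and 1 in some order.*

*Exchanging the values of the arcs u→w and v→w keeps z feasible and the members of 𝓛 tight. It does not increase Φ, it changes D only by relabelling one edge, and it reduces the number of live bundles.*

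*Proof:* If T contained a link of a star, then by laminarity it would contain the corresponding join. That join has at least three vertices, so it would equal T. This contradicts Lemma 3.6, because T is not isolated. Thus every link inside T is a single link.

We claim that any link f ≠ β inside T has integral values. If g(f) has two vertices, this follows from Lemma 3.6. Otherwise g(f) = T. Let K be the component of D−T attached by the twins of β. It contains the singleton of the vertex that f shares with β. If f were paid, its shortcut would be in the component of T, contrary to Lemma 3.5. If f had an edge at T, then by Lemma 3.4 it would be live, and its twins would also attach K. But K is attached by only two edges. This proves the claim.

The total capacity of the arcs inside T is 3k−k = 2k. The link β contributes an odd integer, so another pair inside T does too. That pair must be a link with values 0 and 1, and we name the vertices accordingly.

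Neither {u,w} nor {v,w} is in 𝓛, since the two arcs inside such a member would have the even total k. Among the shores that do not overlap T, only these two can have their entering capacity changed by the exchange. So every member of 𝓛 stays tight.

For distinct a, b ∈ T we have x(δ({a,b})) = 2k−2x_{ab} ≥ k. Since k is even, ⌈x_{ab}⌉ ≤ k/2. After the exchange, therefore,

$$z^-(\{a,b\})\ \ge\ 2k-2\lceil x_{ab}\rceil\ \ge\ k.$$

Lemma 2.2 now gives feasibility.

Let α be the value of w→u. Before the exchange the two links contribute 1+(1−α(1−α)) to Σφ. Afterwards they contribute 1+α or 1+(1−α). Both α and 1−α are at most 1−α(1−α), so Φ does not increase.

The edge from {w} to T now belongs to vw instead of uw. Each of the two links has exactly one fractional value, so neither is live. ∎

**Theorem 3.8** *The algorithm terminates. Its output y describes a k-edge-connected spanning subgraph of G, and y(E) equals the final value of Φ.*

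*Proof:* No step increases the number of fractional variables or the number of live bundles. A push decreases the first number or enlarges 𝓛, which has fewer than 2n members. An exchange or a payment decreases the second number. So the loop ends, and z is then feasible and integral.

By Lemma 3.1, we may move the j_β+q_β backward values equal to 1 in each star onto selected links. Both arcs of every pair e then have capacity at most yₑ. Hence y(δ(S)) ≥ z⁻(S) ≥ k for every shore S, and every cut has a shore as one side. Also y ≤ ⌈x⌉ ≤ μ. Finally, max(p,q) = p+q−pq for p, q ∈ {0,1}, so y(E) = Φ. ∎

### 3.3 Performance analysis

Initially Φ = LP+Σθ_β(1−θ_β). Only payments increase Φ. Each adds p_βq_β ≤ 1/4, since p_β+q_β = 1. Thus

$$y(E)\ \le\ \mathrm{LP}+\tfrac14\,(\text{number of bundles}+\text{number of payments}).\tag{2}$$

To count the payments, we *mark* all hubs and the following sets:

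- for odd k, every set with at least two vertices;
- for even k, every set with at least three vertices that is neither a join nor a triple.

Whether a set is marked does not change during the algorithm.

**Lemma 3.9** *The number of payments is at most the number of marked nodes in the final graph D.*

*Proof:* Consider the moment before a payment for β. Let T = g(β), and let K be the component of D−T attached by the twins of β. We show that T is marked and that K contains a marked node.

The set T has at least two vertices, which is enough when k is odd. Let k be even. Then T is not a triple, since we are making a payment. It is not a join, since it is not isolated. If T = {u,v}, the absence of loops forces {u}, {v} ∈ 𝓛, and Lemma 3.6 would again make T isolated. So T is marked.

Take a path in K between the tails of the twins, and close it through T to a simple cycle C. If C contains a hub, that hub is a marked node of K. Suppose it contains none. Replace each shortcut on C, say that of γ, by the two edges through g(γ). By Lemma 3.5, the inserted nodes are distinct and are not on C. The result is a simple cycle C′ in which consecutive nodes are nested sets.

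Let U be a largest set on C′. Walking around C′ and using laminarity, we see that every node of C′ is a subset of U. The path C′−U consists of proper subsets of U, with consecutive ones nested. It therefore lies within a single child of U.

In contrast, the two neighbours of T on C′ lie in different children of T. Indeed, they contain the two ends of a link, and T is the smallest set containing both ends. The same holds for each inserted node g(γ). So U is none of these nodes, which means that U ∈ K and U ⊋ T.

For odd k, the set U is therefore marked. For even k, it has at least four vertices, and it is not a join because it is not isolated. So it is marked in this case too.

Now partition the marked nodes of the final graph, at each time, according to the components that contain their representatives. By (M), this partition only becomes finer. The two marked nodes just found are nodes of the final graph, and they represent themselves at the time of the payment. The payment separates them. So every payment increases the number of classes, and the lemma follows. ∎

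**Theorem 3.10** *Given a k-edge-connected multigraph on n ≥ 2 vertices, the algorithm returns a k-edge-connected spanning subgraph with at most*

$$\mathrm{LP}+\frac{n-1}{2}\ \text{ edges if }k\text{ is even},\qquad \mathrm{LP}+\frac{3n}{4}\ \text{ edges if }k\text{ is odd}.$$

*Its approximation ratio, and the integrality gap of the cut relaxation with unit costs, are at most 1+1/k for even k and at most 1+3/(2k) for odd k.*

*Proof:* Let M be the number of marked sets in the final family 𝓛∪{V}. Every star has at least two links, so the number of bundles plus the number of hubs is at most |F|. By (2) and Lemma 3.9,

$$y(E)\ \le\ \mathrm{LP}+\tfrac14\,(|F|+M).\tag{3}$$

Consider the equations d(δ(S)) = 0, for S ∈ 𝓛₀, in a vector d supported on F. Apply Lemma 2.1 to the bidirected versions of x and d. It shows that any solution also satisfies the equation of every cut that is tight for x. Then x±εd are both feasible for small ε > 0, and d = 0 because x is a vertex. Hence |F| is the rank of this system. In particular,

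$$|F|\le|\mathcal L_0|\le 2n-3.$$

A laminar family on V has at most n−1 sets of size at least two, so M ≤ n−1. With (3), this proves the bound for odd k.

Let k be even. Call {u,v} a *cherry* if {u}, {v} and {u,v} all belong to 𝓛₀. Then x_{uv} = k/2 is an integer, so the equation of a cherry is the sum of the equations of its singletons. Thus |F| is at most the number of members of 𝓛₀ that are not cherries.

We distribute |F|+M among the sets S ∈ 𝓛₀∪{V} with |S| ≥ 2. In what follows, parts and children refer to 𝓛₀. Suppose S has c parts, of which a are singleton children. Charge to S:

- one unit for each of its a singleton children;
- one unit for S itself, unless S is a cherry;
- one unit for each marked set of the final family whose smallest superset in 𝓛₀∪{V} is S.

The total charge is at least |F|+M.

The sets in the last item form a laminar family, and each is a union of at least two parts of S. Extend this family to a full binary tree whose leaves are the c parts. The tree has c−1 internal nodes, each of them a set of vertices. Let m be the number of those that are marked. We show that the charge to S is at most 2(c−1).

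1. *a ≤ c−2.* Since m ≤ c−1, the charge is at most (c−2)+1+(c−1).
2. *a = c−1.* Some internal node is the union of exactly two parts, and at least one of the two is a singleton child. If the other is a child, the union is a join. Otherwise the union has two vertices. In either case it is unmarked. So m ≤ c−2, and the charge is at most (c−1)+1+(c−2).
3. *a = c ≥ 3.* A deepest internal node has two vertices. Either its sibling in the binary tree also has two vertices, or its parent is a triple. So m ≤ c−3, and the charge is at most c+1+(c−3).
4. *a = c = 2.* Now S is a cherry and m = 0. The charge is 2.

The sets S, with their parts as children, form a rooted tree with n leaves. Hence the numbers c−1 sum to n−1, and |F|+M ≤ 2(n−1). Substituting in (3) gives y(E) ≤ LP+(n−1)/2.

The ratios follow from n/2 ≤ LP/k. ∎

**Remark:** The table compares the ratios for small k, rounded to two decimals.

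| k | Simple graphs [2] | Multigraphs [6] | Theorem 3.10 (both) |
|---|---|---|---|
| 4 | 1.40 | 1.47 | 1.25 |
| 5 | 1.33 | 1.38 | 1.30 |
| 6 | 1.29 | 1.31 | 1.17 |

### 3.4 Running time

Minimum cut computations separate the cut relaxation, so an optimal vertex can be found in polynomial time [10]. Since |F| < 2n, there are O(n) variables. The proof of Theorem 3.8 then bounds the number of steps by O(n).

To extend 𝓛, first test the singletons. Any other new member is a union of at least two, but not all, parts of some S ∈ 𝓛∪{V}. Contract the parts of S. Prescribe two parts to be inside the new set, and prescribe a third part, together with r and V−S, to be outside. One minimum cut computation for each such choice finds a new tight shore if there is one.

Loops and parallel edges of D are checked directly. After that, Theorem 2.3 gives a well-known test for good cycles (see [14]). A node with the property in that theorem lies on no properly coloured cycle and can be deleted. Repeating this empties the graph exactly when there is no good cycle. When there is one, we find it by deleting edges for as long as the test stays positive. The node T of Lemma 3.4 is found by trying all nodes.

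For a push in direction d, start with the largest amount that the bounds on the variables allow. While some shore is violated, find a most violated one by minimum cuts, and reduce the amount until that shore is tight. The slopes d⁻(S) of the successive shores are strictly increasing negative integers of absolute value O(n). So O(n) rounds suffice. Each push multiplies the common denominator of the variables by O(n), so all numbers have polynomial length.

The algorithm is therefore deterministic and polynomial, with k part of the input.

**Corollary 3.11** *The smallest k-edge-connected spanning subgraph of a multigraph can be approximated in polynomial time within 13/10 for all k ≥ 4, and within 4/3 for all k ≥ 1.*

*Proof:* For k ≥ 4, use Theorem 3.10. For k = 1, a spanning tree is optimal. For k = 2 and k = 3, use the polynomial-time 4/3-approximation algorithms for multigraphs of [11] and [9], respectively. ∎

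## 4 Conclusions

We leave three questions open.

1. For even k, can the loss (n−1)/2 be lowered to cn for a constant c < 1/2? We have no example showing that our bound is tight.
2. Is there a ratio below 4/3 that holds for all k? Only k = 3 remains. It will require a stronger lower bound than the cut relaxation, since a cycle with doubled edges has LP = 3n/2 and OPT = 2n−1.
3. Can ratio 1+1/k for even k be reached by a combinatorial algorithm with a running time close to that of [15]?

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] J. Cheriyan and R. Thurimella. Approximating minimum-size k-connected spanning subgraphs via matching. *SIAM J. Comput.* 30, 2000.

[3] G. Cornuéjols, J. Fonlupt and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Programming* 33, 1985.

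[4] C. G. Fernandes. A better approximation ratio for the minimum size k-edge-connected spanning subgraph problem. *J. Algorithms* 28, 1998.

[5] H. N. Gabow. Better performance bounds for finding the smallest k-edge connected spanning subgraph of a multigraph. *SODA*, 2003.

[6] H. N. Gabow and S. R. Gallagher. Iterated rounding algorithms for the smallest k-edge connected spanning subgraph. *SIAM J. Comput.* 41, 2012.

[7] H. N. Gabow, M. X. Goemans, É. Tardos and D. P. Williamson. Approximating the smallest k-edge connected spanning subgraph by LP-rounding. *Networks* 53, 2009.

[8] J. W. Grossman and R. Häggkvist. Alternating cycles in edge-partitioned graphs. *J. Combin. Theory Ser. B* 34, 1983.

[9] P. Gubbala and B. Raghavachari. A 4/3-approximation algorithm for minimum 3-edge-connectivity. *WADS*, 2007.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

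[11] C. Hunkenschröder, S. Vempala and A. Vetta. A 4/3-approximation algorithm for the minimum 2-edge connected subgraph problem. *ACM Trans. Algorithms* 15, 2019.

[12] A. Jabal Ameli. Improved approximations for two-edge-connected and two-vertex-connected spanning subgraphs. arXiv:2612.46466.

[13] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica* 21, 2001.

[14] G. Gutin and E. J. Kim. Properly coloured cycles and paths: results and open problems. arXiv:0805.3901.

[15] S. Khuller and B. Raghavachari. Improved approximation algorithms for uniform connectivity problems. *STOC*, 1995; *J. Algorithms* 21, 1996.

[16] S. Khuller and U. Vishkin. Biconnectivity approximations and graph carvings. *J. ACM* 41, 1994.

[17] N. Kumar and C. Swamy. Almost tight additive guarantees for k-edge-connectivity. arXiv:2506.20906.

[18] A. Sebő and J. Vygen. Shorter tours by nicer ears. *Combinatorica* 34, 2014.

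[19] A. Yeo. A note on alternating cycles in edge-coloured graphs. *J. Combin. Theory Ser. B* 69, 1997.
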